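\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand\E{\mathbb{E}}
\newcommand\V{\mathbb{V}}
\newcommand\R{\mathbb{R}}
\newcommand\cP{\mathcal{P}}
\newcommand\cM{\mathcal{M}}
\newcommand\cN{\mathcal{N}}
\newcommand\one{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{\bf Statistical Inference for Sorted Group Average Treatment Effects without Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Experimenters often rank units with a machine learning (ML) algorithm and report the average treatment effect in each quantile group. The confidence interval of Imai and Li (2025) for these effects requires the conditional average treatment effect to be continuous at the group boundaries, because a jump biases the estimator at the order of its standard error. We show that inference does not need this condition. We construct an interval around the same estimator that is asymptotically valid uniformly over all scoring rules and populations with bounded third moments and nondegenerate variance. Under continuity, it is equivalent to the usual interval. With a jump at one boundary, its limiting coverage is still exactly nominal, although the estimator is not asymptotically normal. Its limiting length then has mean equal to the average of the two lengths that would apply on either side of the jump. We also prove that no interval of root-$n$ length can be uniformly exact. Finally, we give a cross-fitted interval that needs neither continuity nor convergence of the learned ranking, and that loses an arbitrarily small amount of efficiency when both hold.

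\bigskip
\noindent{\bf Key Words:} causal heterogeneity, cross-fitting, induced order statistics, nonregular inference, uniform validity
\end{abstract}

\section{Introduction}

A common way to study causal heterogeneity in a randomized experiment is to rank the units with a machine learning (ML) algorithm, cut the ranking into groups of equal size, and estimate the effect in each group. These sorted group average treatment effects (GATES; Chernozhukov et al., 2025) are meaningful whether or not the algorithm is accurate. The cutoffs between groups, however, are population quantiles and must be estimated. Imai and Li (2025, Theorem~2) account for this and obtain asymptotic normality. They assume that the conditional average treatment effect (CATE), as a function of the score percentile, has bounded variation and is continuous at the cutoffs. Their Proposition~1 shows that a single jump causes a first-order bias, and they conclude that continuity can hardly be relaxed. This restricts the output of the algorithm. A regression tree, for instance, produces a step function, and a step within $O(n^{-1/2})$ of a cutoff can spoil the normal approximation.

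In this paper, we remove the restriction. We construct a confidence interval for the GATES that is asymptotically valid under moment conditions alone, uniformly over populations and scoring rules (Theorem~\ref{thm:valid}). The CATE may be discontinuous, unbounded, or of unbounded variation, and the scores may be tied. Over the same class, the worst-case coverage of the normal interval tends to zero even when the true variance is known (Proposition~\ref{prop:fail}).

We also show that this protection is free where the normal approximation works (Theorem~\ref{thm:exact}). Under continuity, the two intervals agree to first order. If the CATE jumps at one cutoff, as in the counterexample of Imai and Li, the coverage of our interval still converges to exactly the nominal level. For the most and least affected groups, bounded variation alone is therefore sufficient for asymptotically exact inference. Exactness cannot be made uniform by any interval of root-$n$ length (Proposition~\ref{prop:impossible}).

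We first treat the scoring rule as fixed and then turn to cross-fitting. There, the normal limit stated by Imai and Li (2025, Theorem~6) can fail even under continuity, because the learned ranking need not converge (He and Yan, 2026). We give an interval that covers the average GATES of the fitted rules for every algorithm. It covers the estimand of Imai and Li whenever the GATES itself is stable (Theorem~\ref{thm:cv}). If the ranking converges, the interval behaves almost as if the limiting rule were known and evaluated on the entire sample (Theorem~\ref{thm:cveff}).

\paragraph{Related Literature.}
The GATES estimator is a partial sum of induced order statistics (Bhattacharya, 1974). Besides Imai and Li (2025), which is the closest work, Yadlowsky et al.\ (2025) give normal approximations for rank-weighted effects, and Imai and Li (2023) give confidence bands over all cutoffs. These results rest on Gaussian limits at a fixed population. In contrast, our guarantee includes populations for which the limit is not Gaussian or does not exist. The limit at a jump has the form that Stigler (1973) found for the trimmed mean.

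At a jump, the GATES is only directionally differentiable. Hirano and Porter (2012) show that such parameters have no locally asymptotically unbiased or quantile-unbiased estimator. Fang and Santos (2019) give resampling methods that are valid at a fixed population, with local size control for one-sided tests under a convexity condition. We obtain two-sided intervals that are uniformly valid without convexity or directional differentiability.

Our construction uses several known ideas. Maximizing a critical value over plausible values of a nuisance parameter goes back to Berger and Boos (1994). Andrews and Mikusheva (2016) study the distance to a curved null hypothesis, and Kaido et al.\ (2019) calibrate projections. Roberts (1966) showed that the squared minimum of two correlated standard normal variables is $\chi^2_1$. Related facts underlie the intervals of Saxena and Tong (1969) and Benjamini et al.\ (2019) based on the larger of two estimates. We add two observations. First, the local shape of the cumulative effect curve can be recovered, up to a translation, without any smoothness. Second, there is a distance under which a jump exactly at the cutoff is the least favorable case, so that worst-case calibration is exact there.

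Finally, several authors study the reuse of data across splits. Chernozhukov et al.\ (2025) aggregate over repeated splits, and Wager (2025) evaluates folds sequentially. Fava (2025, 2026) proves central limit theorems for cross-fitting when the fitted model converges or satisfies stability and locality conditions. He and Yan (2026) calibrate a test of constant effects for rankings determined by finitely many estimated coefficients. Our cross-fitted interval keeps the usual training sets and places no structure on the algorithm, but it may be conservative when the ranking does not converge. Its form, a proxy interval plus a correction, is borrowed from prediction-powered inference (Angelopoulos et al., 2023).

\section{The Proposed Methodology}
\label{sec:split}

In this section, the scoring rule comes from external data or a separate training sample, and we condition on it.

\subsection{Setup}

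Unit $i=1,\ldots,n$ has covariates $X_i$, treatment $T_i\in\{0,1\}$, and potential outcomes $Y_i(0)$ and $Y_i(1)$. The design is that of Imai and Li (2025).

\begin{assumption}[Random Sampling and Complete Randomization]\label{asm:design}
The triples $(X_i,Y_i(0),Y_i(1))$ are i.i.d.\ draws from a population $\cP$. Independently of them, $\pi n$ units are chosen uniformly at random for treatment, where $\pi\in(0,1)$ is constant. We observe $Y_i=Y_i(T_i)$.
\end{assumption}

A scoring rule $s$ is any measurable real function of the covariates. We break ties with independent uniform variables $V_i$. If $F_s$ is the distribution function of $s(X_i)$, the population percentile
\[
U_i=F_s(s(X_i)-)+V_i\{F_s(s(X_i))-F_s(s(X_i)-)\}
\]
is uniform on $[0,1]$. We observe the order of the $U_i$ but not their values. Define the CATE at percentile $u$ and the cumulative effect curve by
\[
\tau_s(u)=\E(Y_i(1)-Y_i(0)\mid U_i=u),\qquad M(u)=\int_0^u\tau_s(t)\,dt .
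\]
With $K\ge2$ groups, the GATES of group $k$ is $\tau_k=K\{M(k/K)-M((k-1)/K)\}$. More generally, we fix weights $w_0,\ldots,w_d$ and thresholds $0<p_1<\cdots<p_d<1$, and study
\begin{equation}\label{eq:target}
\theta=\theta(p),\qquad\text{where}\quad \theta(u)=w_0M(1)+\sum_{j=1}^d w_jM(u_j).
\end{equation}
The effects $\tau_1$ and $\tau_K$ have $d=1$, and the other groups have $d=2$. Contrasts such as $\tau_K-\tau_1$ also have this form, so our intervals yield tests of heterogeneity.

\subsection{Estimation and Inference}

Let $\Gamma_i=Y_i\{T_i/\pi-(1-T_i)/(1-\pi)\}$, and let $\Gamma_{[1]},\ldots,\Gamma_{[n]}$ be these values in increasing order of score. Set $\hat M(i/n)=n^{-1}\sum_{r\le i}\Gamma_{[r]}$ and interpolate linearly. Both $M$ and $\hat M$ are extended by constants outside $[0,1]$. Replacing $M$ with $\hat M$ in Equation~\eqref{eq:target} defines $\hat\theta(u)$. For $\theta=\tau_k$, the estimator $\hat\theta=\hat\theta(p)$ is the estimator $\hat\tau_k$ of Imai and Li.

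A researcher who knew the true cutoffs would observe $D_i=(\one\{U_i\le p_j\})_{j=1}^d$ and $A_i=\Gamma_i(w_0+\sum_jw_jD_{ij})$. Define
\[
B_n=\frac1{\sqrt n}\sum_{i=1}^n(D_i-p),\qquad G_n=\frac1{\sqrt n}\sum_{i=1}^n(A_i-\theta).
\]
Given the treatment assignment, $\xi_n=(B_n,G_n)$ is a sum of independent vectors and has mean zero. We denote its covariance matrix by $\Sigma$. The method rests on the identity
\begin{equation}\label{eq:oracle}
\hat\theta(p+B_n/\sqrt n)=\theta+G_n/\sqrt n ,
\end{equation}
which holds because exactly $np_j+\sqrt nB_{nj}$ units lie below the $j$th true cutoff. Thus one point of the observed curve $\hat\theta(\cdot)$ is an ordinary sample mean, although we do not know which point.

\begin{assumption}[Moment Conditions]\label{asm:moments}
For constants $C_0<\infty$ and $c_0>0$, we have $\E|Y_i(t)|^3\le C_0$ for $t=0,1$, and the smallest eigenvalue of $\Sigma$ is at least $c_0$.
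\end{assumption}

Let $\cM$ be the class of pairs $(\cP,s)$ that satisfy Assumption~\ref{asm:moments}. The constants need not be known. For $\theta=\tau_k$, the eigenvalue condition holds if one potential outcome has variance bounded away from zero within group $k$. Indeed, the covariance of $D_i$ is fixed and nonsingular, and $\E\,\V(A_i\mid D_i,T_i)$ is then bounded below.

We construct the interval in three steps. Let $b_n=n^{-1/4}$ and $R_n=(\log n)^{1/2}$. Let $\eta_n\to0$ satisfy $n^{1/13}\eta_n\to\infty$; for example, $\eta_n=0.01/\log n$.

First, we estimate the covariance and the slopes. Let $\hat D_{ij}$ indicate that unit $i$ has rank at most $np_j$, and define $\hat A_i$ accordingly. Let $\hat\Sigma$ be the average of the two within-arm sample covariance matrices of $(\hat D_i,\hat A_i)$, with weights $\pi$ and $1-\pi$. Let $\hat\Omega$ be its leading $d\times d$ block. The slopes on the two sides of $p_j$ are
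\begin{equation}\label{eq:slopes}
\hat\lambda_j^{\pm}=\pm\{\hat M(p_j\pm b_n)-\hat M(p_j)\}/b_n .
\end{equation}
Put $\hat\Lambda=\prod_{j=1}^d\{w_j\hat\lambda_j^-,w_j\hat\lambda_j^+\}$ and $\hat\sigma(\lambda)^2=(-\lambda^\top,1)\hat\Sigma(-\lambda^\top,1)^\top$. If $\hat\Sigma$ is singular, we report the whole real line.

Second, we define a norm on $\R^d\times\R$ and a family of intervals,
\begin{align}
\hat N(x,g)&=\max\left\{(x^\top\hat\Omega^{-1}x)^{1/2},\ \max_{\lambda\in\hat\Lambda}\frac{|g-\lambda^\top x|}{\hat\sigma(\lambda)}\right\},\label{eq:norm}\\
I(c)&=\left\{\hat\theta(p+x/\sqrt n)-g/\sqrt n:\ \hat N(x,g)\le c\right\}.\label{eq:family}
\end{align}
For each small shift $x$ of the cutoffs, we intersect the normal intervals that correspond to the slopes in $\hat\Lambda$. We then take the union over shifts. As a continuous image of a compact convex set, $I(c)$ is a closed interval, and it contains $\hat\theta$.

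Third, we choose $c$. For a continuous function $f$ on $\R^d$ and a norm $N$, let
\[
\rho(\xi;f,N)=\min_{x\in\R^d}N\bigl((x,f(x))+\xi\bigr).
\]
For each candidate value $v$ of $B_n$, recenter the observed curve as
\[
\hat h_v(x)=\sqrt n\left\{\hat\theta\bigl(p+(v+x)/\sqrt n\bigr)-\hat\theta\bigl(p+v/\sqrt n\bigr)\right\}.
\]
By Equation~\eqref{eq:oracle}, $\theta\in I(c)$ if and only if $\rho(\xi_n;\hat h_{B_n},\hat N)\le c$. Let $\hat q(v)$ be the $1-\alpha$ quantile of $\rho(\xi^*;\hat h_v,\hat N)$ when $\xi^*\sim\cN(0,\hat\Sigma)$ and the data are held fixed. The proposed interval is
\begin{equation}\label{eq:ci}
I_\alpha=I(\hat c),\qquad \hat c=\eta_n+\sup_{v\in[-R_n,R_n]^d}\hat q(v).
\end{equation}
The computation involves Gaussian integrals in $d+1$ dimensions and no refitting of the ML algorithm.

\begin{theorem}[Uniform Validity without Continuity]\label{thm:valid}
Under Assumption~\ref{asm:design}, for every $\alpha\in(0,1)$,
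\[
\liminf_{n\to\infty}\ \inf_{(\cP,s)\in\cM}\Pr(\theta\in I_\alpha)\ \ge\ 1-\alpha .
\]
The length of $I_\alpha$ is $O_p(n^{-1/2})$ uniformly over the members of $\cM$ for which $|\tau_s|$ is bounded by a given constant on a given neighborhood of the thresholds.
\end{theorem}

The proof appears in Appendix~\ref{app:valid}. The normal interval has no comparable guarantee, however its variance is estimated, if the estimate tracks the true variance. Write $z=\Phi^{-1}(1-\alpha/2)$.

\begin{proposition}[Worst-case Coverage of the Normal Interval]\label{prop:fail}
Let $\theta=\tau_1$. If $C_0$ is large enough and $c_0$ is small enough, then
\[
\inf_{(\cP,s)\in\cM}\Pr\left(|\hat\tau_1-\tau_1|\le z\sqrt{\V(\hat\tau_1)}\right)\longrightarrow0 .
\]
This remains true if the infimum is restricted to infinitely differentiable $\tau_s$.
\end{proposition}

The proof appears in Appendix~\ref{app:fail}.

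\subsection{Asymptotic Exactness}

Because Equation~\eqref{eq:ci} takes a supremum, one might expect $I_\alpha$ to be conservative. We examine this at a fixed population under a condition that every CATE of bounded variation satisfies.

\begin{assumption}[One-sided Limits at the Thresholds]\label{asm:limits}
For each $j$, the function $\tau_s$ has finite left and right limits $\lambda_j^-$ and $\lambda_j^+$ at $p_j$.
\end{assumption}

We call $p_j$ a jump if $\lambda_j^-\ne\lambda_j^+$. Define $\Lambda$ and $\sigma(\lambda)$ from $\lambda_j^\pm$ and $\Sigma$ as above. Let $(B,G)\sim\cN(0,\Sigma)$ and $W_\lambda=G-\lambda^\top B$, so that $W_\lambda$ has standard deviation $\sigma(\lambda)$.

We also need nearby populations. For $a\in\R^d$, let $\cP_{n,a}$ reweight the covariate distribution by factors that are constant between consecutive jumps, so that a jump at $p_j$ moves to $p_j-a_j/\sqrt n$. This is possible because a jump cannot lie inside a block of tied scores. The factors are $1+O(n^{-1/2})$, and $\cP_{n,0}=\cP$.

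\begin{theorem}[Exact Coverage and Length]\label{thm:exact}
Suppose Assumptions~\ref{asm:design}--\ref{asm:limits} hold for a fixed pair $(\cP,s)$.
\begin{enumerate}
\item[(a)] If there is no jump, so that $\Lambda=\{\lambda\}$, then $\sqrt n(\hat\theta-\theta)\to\cN(0,\sigma(\lambda)^2)$ in distribution, and the endpoints of $I_\alpha$ are $\hat\theta\pm z\sigma(\lambda)/\sqrt n+o_p(n^{-1/2})$.
\item[(b)] If there is at most one jump, then $\hat c\to z$ in probability and
\[
\Pr(\theta\in I_\alpha)\longrightarrow1-\alpha .
\]
If $w_j(\lambda_j^+-\lambda_j^-)\ge0$ for all $j$, the endpoints of $\sqrt n(I_\alpha-\theta)$ converge jointly in distribution to those of
\begin{equation}\label{eq:limit}
\left[\max_{\lambda\in\Lambda}\{W_\lambda-z\sigma(\lambda)\},\ \max_{\lambda\in\Lambda}\{W_\lambda+z\sigma(\lambda)\}\right].
\end{equation}
Otherwise, both maxima are replaced by minima. With $\Lambda=\{\lambda,\lambda'\}$, the limiting length lies between $2z\sigma(\lambda)$ and $2z\sigma(\lambda')$, and its mean is $z\{\sigma(\lambda)+\sigma(\lambda')\}$.
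\item[(c)] For any number of jumps,
\[
\inf_{a\in\R^d}\ \lim_{n\to\infty}{\Pr}_{\cP_{n,a}}(\theta\in I_\alpha)=1-\alpha ,
\]
where $\theta$ is evaluated under $\cP_{n,a}$.
\end{enumerate}
\end{theorem}

The proof appears in Appendix~\ref{app:exact}. Part~(a) recovers the normal interval of Imai and Li without their bounded variation condition. In part~(b), the estimation error converges to the maximum or minimum of two normal variables, and so it is biased. The bias raises the error rate in one tail and lowers it in the other by the same amount. Part~(b) covers $\tau_1$ and $\tau_K$ for every CATE of bounded variation. When an interior group has jumps at both of its boundaries, we do not claim exact coverage at $\cP$ itself. Part~(c) shows that the nominal level is nevertheless attained as the worst case over root-$n$ perturbations of $\cP$.

It is natural to ask whether some interval could be exact uniformly. The answer is negative even among smooth and monotone CATEs. Let $\cM_0$ consist of the pairs in which $X_i$ is continuously distributed on $[0,1]$, $s(x)=x$, and $Y_i(t)=t\,\tau(X_i)+\epsilon_i(t)$. Here the errors are standard normal and independent of $X_i$, and $\tau$ is infinitely differentiable and nondecreasing with $|\tau|\le2$.

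\begin{proposition}[Impossibility of Uniform Exactness]\label{prop:impossible}
Let $\alpha<1/2$. No confidence interval for $\tau_1$ has both coverage converging to $1-\alpha$ uniformly over $\cM_0$ and length $O_p(n^{-1/2})$ uniformly over $\cM_0$.
\end{proposition}

The proof appears in Appendix~\ref{app:impossible}.

\section{Generalization to Cross-Fitting}

We now use the same experiment to learn and to evaluate the scoring rule. We write $\theta(s)$ for the estimand under rule $s$, and $\hat\theta(u;s)$ for the estimated curve.

\subsection{Estimation and Inference}

Divide the sample at random into a fixed number $L\ge2$ of folds of size $m=n/L$, each with treated proportion $\pi$. Let $\hat s_\ell$ be the output of an algorithm $F$ trained outside fold $\ell$. We consider two estimands,
\[
\bar\theta=\frac1L\sum_{\ell=1}^L\theta(\hat s_\ell)\qquad\text{and}\qquad\theta(F,n-m)=\E\,\theta(\hat s_1).
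\]
The first evaluates the fitted rules. The second evaluates the algorithm and is the estimand of Imai and Li.

Fix $\beta\in(0,\alpha)$, and let $n_0\to\infty$ with $n_0/n\to0$. The procedure is as follows.
\begin{enumerate}
\item Draw $n_0/L$ pilot units at random from each fold, with treated proportion $\pi$. Train a rule $\hat s_0$ on these $n_0$ units. They remain in the training sets of $\hat s_1,\ldots,\hat s_L$ but are not used for evaluation.
\item Compute the interval $I_{\alpha-\beta}$ for $\theta(\hat s_0)$ from the other $n-n_0$ units.
\item On the $m'=m-n_0/L$ remaining units of fold $\ell$, let $\hat\Sigma_\ell$ be the weighted within-arm covariance matrix of $(\hat D_i(\hat s_\ell),\hat D_i(\hat s_0),\hat A_i(\hat s_\ell)-\hat A_i(\hat s_0))$. Using the same units, let $J_\ell$ be the set of values
\[
\hat\theta\bigl(p+x/\sqrt{m'};\hat s_\ell\bigr)-\hat\theta\bigl(p+x'/\sqrt{m'};\hat s_0\bigr)-g/\sqrt{m'}
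\]
over all $\zeta=(x,x',g)$ for which $\zeta^\top(\hat\Sigma_\ell+\eta_n\mathrm{Id})^{-1}\zeta$ is at most the $1-\beta/L$ quantile of $\chi^2_{2d+1}$.
\item Report $I^{\rm CF}=I_{\alpha-\beta}+L^{-1}\sum_{\ell=1}^LJ_\ell$, where intervals are added endpoint by endpoint.
\end{enumerate}

The pilot rule is evaluated on almost the whole sample. Only the corrections $J_\ell$ pay for the unknown dependence between folds. To pass from $\bar\theta$ to $\theta(F,n-m)$, we use one further condition.

\begin{assumption}[Stability of the GATES]\label{asm:stable}
$\theta(\hat s_1)-\theta(F,n-m)=o_p(n^{-1/2})$.
\end{assumption}

Imai and Li require stability of group effects at the $L_2$ rate $o(m^{-1})$. Assumption~\ref{asm:stable} follows if that rate holds for the fluctuation of $\theta(\hat s_1)$. By the Efron--Stein inequality, it also follows if the rate holds for the change in $\theta(\hat s_1)$ when one training unit is replaced. The assumption holds for every algorithm when the CATE is constant, as in the counterexample of He and Yan (2026).

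\begin{theorem}[Validity under Cross-Fitting]\label{thm:cv}
Consider any sequence of populations and algorithms for which Assumption~\ref{asm:design} holds, $\E|Y_i(t)|^3\le C_0$, and $\Pr\{(\cP,\hat s_0)\in\cM\}\to1$. Then
\[
\liminf_{n\to\infty}\Pr(\bar\theta\in I^{\rm CF})\ge1-\alpha .
\]
Under Assumption~\ref{asm:stable}, the same holds with $\theta(F,n-m)$ in place of $\bar\theta$. If $\E(Y_i(1)-Y_i(0)\mid X_i)$ is uniformly bounded, the length of $I^{\rm CF}$ is $O_p(n^{-1/2})$.
\end{theorem}

The proof appears in Appendix~\ref{app:cv}. The condition on $\hat s_0$ only excludes a degenerate variance. For a nonzero contrast, it holds for every algorithm if $\V(Y_i(0)\mid X_i)+\V(Y_i(1)\mid X_i)$ is bounded away from zero.

\subsection{Efficiency}

The next condition is used only to describe the length of the interval.

\begin{assumption}[Convergence of the Ranking]\label{asm:conv}
The population is fixed, and some rule $s_\infty$ satisfies Assumptions~\ref{asm:moments} and~\ref{asm:limits} with at most one jump. For $\hat s=\hat s_0$ and $\hat s=\hat s_1$, every $j$, and every $\epsilon>0$, the quantities
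\[
\Pr\{D(\hat s)\ne D(s_\infty)\mid\hat s\}\quad\text{and}\quad
\sqrt n\int_{|u-p_j|\le2b_n}\bigl(|\tau_{\hat s}(u)-\tau_{s_\infty}(u)|-\epsilon\bigr)_+du
\]
converge to zero in probability, where $D(\cdot)$ refers to a new unit.
\end{assumption}

The second requirement holds if $\tau_{\hat s}$ converges uniformly near the thresholds, at any rate. It also allows a jump to be misplaced by $o_p(n^{-1/2})$. The rule $s_\infty$ need not rank the units correctly.

\begin{theorem}[Length under Cross-Fitting]\label{thm:cveff}
Under Assumptions~\ref{asm:design} and~\ref{asm:conv}, $\sqrt n(I^{\rm CF}-\bar\theta)$ has the limit given in Theorem~\ref{thm:exact}(b) for the rule $s_\infty$, with $\alpha-\beta$ in place of $\alpha$. In particular, its coverage converges to $1-\alpha+\beta$. Under Assumption~\ref{asm:stable}, the same holds for $\theta(F,n-m)$.
\end{theorem}

The proof appears in Appendix~\ref{app:cveff}. With $\alpha=0.05$ and $\beta=0.001$, the critical value is $1.969$ instead of $1.960$. The asymptotic cost of protection against arbitrary algorithms is then less than half a percent of the length.

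\section{An Analytical Example}

We illustrate Theorem~\ref{thm:exact} with a step function. Let $K=2$, $\pi=1/2$, and $s(x)=x$, with $X_i$ uniform on $[0,1]$. Let
\[
Y_i(1)=-Y_i(0)=(\one\{X_i>1/2\}+\varsigma\epsilon_i)/2,
\]
where $\epsilon_i$ is independent standard normal noise. For $\theta=\tau_1$, we have $\Lambda=\{0,2\}$, and $B$ and $G$ are independent with variances $1/4$ and $2\varsigma^2$. Hence $\sqrt n(\hat\tau_1-\tau_1)$ converges to $\sqrt2\varsigma Z_1+\max(Z_2,0)$ for independent standard normal $Z_1$ and $Z_2$.

\begin{table}[h]
\centering
\begin{tabular}{l|cc}
\hline
Interval & coverage & mean of $\sqrt n\times$length\\ \hline
Normal, standard deviation of the limit law & 87.4\% & 2.29\\
Normal, using the left limit of the CATE & 47.5\% & 0.00\\
Normal, using the average of the two limits & 83.6\% & 1.96\\
Normal, using the right limit of the CATE & 97.5\% & 3.92\\
Proposed & 95.0\% & 1.96\\ \hline\hline
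\end{tabular}
\caption{Limiting Performance of Nominal 95\% Intervals at a Jump. The entries are computed from the limit laws as $n\to\infty$, followed by $\varsigma\to0$.}
\label{tb:example}
\end{table}

Table~\ref{tb:example} compares the intervals when the noise is small. The first row uses the standard deviation $(1/2-\phi(0)^2)^{1/2}=0.584$ of $\max(Z_2,0)$, where $\phi$ is the normal density. That interval undercovers although its standard deviation is correct. The proposed interval has exact coverage for every $\varsigma>0$, and for small $\varsigma$ it is also shorter on average.

\section{Concluding Remarks}

Continuity at the cutoffs matters for the normality of the GATES estimator, but it is not needed for valid confidence intervals. With a single jump, it is not needed for exact ones either. Our guarantees are asymptotic, and we have not studied finite-sample performance by simulation. We also do not obtain pointwise exactness with two simultaneous jumps, or under cross-fitting when the ranking fails to converge. The intervals remain valid in both cases.

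\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proceedings of the American Mathematical Society} 6, 170--176.

Andrews, I. and Mikusheva, A. (2016). A geometric approach to nonlinear econometric models. \emph{Econometrica} 84, 1249--1264.

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I., and Zrnic, T. (2023). Prediction-powered inference. \emph{Science} 382, 669--674.

Benjamini, Y., Hechtlinger, Y., and Stark, P. B. (2019). Confidence intervals for selected parameters. arXiv:1906.00505.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{Journal of the American Statistical Association} 89, 1012--1016.

Bhattacharya, P. K. (1974). Convergence of sample paths of normalized sums of induced order statistics. \emph{Annals of Statistics} 2, 1034--1039.

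Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Inventiones Mathematicae} 30, 207--216.

Chernozhukov, V., Demirer, M., Duflo, E., and Fern\'andez-Val, I. (2025). Fisher--Schultz lecture: Generic machine learning inference on heterogeneous treatment effects in randomized experiments, with an application to immunization in India. \emph{Econometrica} 93, 1121--1164.

Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. \emph{Review of Economic Studies} 86, 377--412.

Fava, B. (2025). Training and testing with multiple splits: A central limit theorem for split-sample estimators. arXiv:2511.04957.

Fava, B. (2026). Cross-fitting under nonregularity: Normality and inference via locality. arXiv:2610.02944.

He, E. and Yan, Z. (2026). Non-normal limits and joint calibration of cross-fitted heterogeneity tests. arXiv:2611.15333.

Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. \emph{Econometrica} 80, 1769--1790.

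Imai, K. and Li, M. L. (2023). Statistical performance guarantee for selecting those predicted to benefit most from treatment. arXiv:2310.07973.

Imai, K. and Li, M. L. (2025). Statistical inference for heterogeneous treatment effects discovered by generic machine learning in randomized experiments. \emph{Journal of Business \& Economic Statistics} 43, 256--268. arXiv:2203.14511.

Kaido, H., Molinari, F., and Stoye, J. (2019). Confidence intervals for projections of partially identified parameters. \emph{Econometrica} 87, 1397--1432.

Roberts, C. (1966). A correlation model useful in the study of twins. \emph{Journal of the American Statistical Association} 61, 1184--1190.

Saxena, K. M. L. and Tong, Y. L. (1969). Interval estimation of the largest mean of $k$ normal populations with known variances. \emph{Journal of the American Statistical Association} 64, 296--299.

Stigler, S. M. (1973). The asymptotic distribution of the trimmed mean. \emph{Annals of Statistics} 1, 472--477.

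van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics} 36, 299--303.

Wager, S. (2025). A comment on ``Fisher--Schultz lecture: Generic machine learning inference on heterogeneous treatment effects in randomized experiments.'' \emph{Econometrica} 93, 1171--1176.

Yadlowsky, S., Fleming, S., Shah, N., Brunskill, E., and Wager, S. (2025). Evaluating treatment prioritization rules via rank-weighted average treatment effects. \emph{Journal of the American Statistical Association} 120, 38--51.
\par\endgroup

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}\LARGE\bf Supplementary Appendix\end{center}

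\section{Preliminary Lemmas}

We work along an arbitrary sequence of pairs $(\cP,s)$, which gives uniformity, and we condition on the treatment assignment. The pairs $(U_i,\Gamma_i)$ are then independent, the $U_i$ are uniform, and $\E|\Gamma_i|^3\le C$. Constants $C$ do not depend on $n$, and $|\cdot|$ is the Euclidean norm. Put $\delta_n=n^{-1/12}\log n$, so that $R_n\delta_n=o(\eta_n)$. Define
\[
h(x)=\sqrt n\{\theta(p+x/\sqrt n)-\theta\},\qquad H(x)=\sqrt n\{\hat\theta(p+x/\sqrt n)-\theta\}.
\]
Let $\bar\lambda_j^\pm$ be given by Equation~\eqref{eq:slopes} with $M$ in place of $\hat M$.

\begin{lemma}\label{lem:approx}
Under Assumption~\ref{asm:design} and the third moment bound, the following hold.
\begin{enumerate}
\item[(a)] On an extended probability space, there is $\xi=(B,G)\sim\cN(0,\Sigma)$ with $|\xi_n-\xi|=O_p(n^{-1/6})$.
\item[(b)] There is $\varepsilon_n=O_p(\delta_n)$ with the following property, with probability tending to one. For every $x\in[-3R_n,3R_n]^d$ there is a $y$, and for every $y\in[-3R_n,3R_n]^d$ there is an $x$, such that
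\[
|(x,H(x))-(y,h(y))-\xi_n|\le\varepsilon_n .
\]
\item[(c)] $\hat\Sigma-\Sigma=O_p(\delta_n)$ and $\hat\lambda_j^\pm-\bar\lambda_j^\pm=O_p(\delta_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The centered summands of $\xi_n$ have third absolute moments adding up to at most $Cn^{-1/2}$. Smooth a 1-Lipschitz function $f$ at scale $t$, and replace the summands one at a time by normal vectors with the same covariances. Taylor's theorem gives $|\E f(\xi_n)-\E f(\xi)|\le Ct+Ct^{-2}n^{-1/2}$. Take $t=n^{-1/6}$ and apply Kantorovich--Rubinstein duality.

(b) Let $\mathbb F_n$ be the empirical distribution function of the $U_i$, and let $M_n(u)=n^{-1}\sum_i\Gamma_i\one\{U_i\le u\}$. Then $\E M_n=M$ and $\hat M\circ\mathbb F_n=M_n$. Put $\mu_n(u)=\sqrt n\{\mathbb F_n(u)-u\}$ and $\nu_n=\sqrt n(M_n-M)$. Symmetrize, apply Doob's inequality given the data, and then apply H\"older's inequality. This gives
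\begin{equation}\label{eq:maximal}
\E\sup_{u_0\le u\le u_1}|\nu_n(u)-\nu_n(u_0)|^2\le\frac{16}n\sum_{i=1}^n\E\bigl(\Gamma_i^2\one\{u_0<U_i\le u_1\}\bigr)\le C(u_1-u_0)^{1/3}.
\end{equation}
The same bound holds for $\mu_n$. Both processes are therefore $O_p(1)$ uniformly, and they oscillate by $O_p(\delta_n)$ within $4R_n/\sqrt n$ of each $p_j$.

Given $y\in[-4R_n,4R_n]^d$, put $u_j=p_j+y_j/\sqrt n$ and $x_j=\sqrt n\{\mathbb F_n(u_j)-p_j\}$. Then
\[
x_j=y_j+\mu_n(u_j),\qquad H(x)=h(y)+w_0\nu_n(1)+\sum_jw_j\nu_n(u_j).
\]
At $y=0$, the added terms equal $\xi_n$. The oscillation bound thus gives the claim for this $y$.

Conversely, given $x\in[-3R_n,3R_n]^d$, round $p_j+x_j/\sqrt n$ down to a multiple $i_j/n$. This moves $(x,H(x))$ by at most $C(1+\max_i|\Gamma_i|)/\sqrt n=O_p(n^{-1/6})$. The rounded point is the one constructed above from $y_j=\sqrt n(U_{(i_j)}-p_j)$. With probability tending to one, $|y_j|\le3R_n+1+\sup|\mu_n|\le4R_n$ for all such $x$.

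(c) With probability tending to one, $(\hat D_i,\hat A_i)=(D_i,A_i)$ unless $U_i$ is within $R_n/\sqrt n$ of a threshold. By H\"older's and Markov's inequalities, those units change the first and second sample moments by $O_p\{(R_n/\sqrt n)^{1/3}\}$. For independent centered variables, $\E|\sum_iQ_i|^{3/2}\le2\sum_i\E|Q_i|^{3/2}$ (von Bahr and Esseen, 1965). So the sample moments of $(D_i,A_i)$ in each arm have error $O_p(n^{-1/3})$. This proves the first claim.

Next, $\hat M(i/n)=M_n(U_{(i)})$ and $\max_i|U_{(i)}-i/n|=O_p(n^{-1/2})$. H\"older's inequality gives $|M(u)-M(u')|\le C|u-u'|^{2/3}$. Together with the bounds on $\nu_n$ and $\max_i|\Gamma_i|$, these facts give $\sup|\hat M-M|=O_p(n^{-1/3})$. Dividing by $b_n$ proves the second claim.
\end{proof}

Part~(b) compares the graphs of $H$ and $h$ as sets. Their vertical distance need not be small when $h$ is steep. The next lemma shows that closeness as sets is enough.

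\begin{lemma}\label{lem:stable}
Let $N$ and $N'$ be norms with $|x|/C\le N(x,g)\le C|(x,g)|$ and $|N'-N|\le\delta N$, where $\delta\le1/2$. Let $f$ and $f'$ be continuous functions that vanish at zero. Suppose that each point of either graph with $|x|\le r$ lies within distance $\varepsilon$ of the other graph. Then there is $C'$, depending only on $C$, such that for $|\xi|,|\xi'|\le r/C'$,
\[
|\rho(\xi;f,N)-\rho(\xi';f',N')|\le C'(\varepsilon+\delta r+|\xi-\xi'|).
\]
\end{lemma}

\begin{proof}
Taking $x=0$ shows that $\rho(\xi;f,N)\le C|\xi|$. A minimizer therefore satisfies $|x|\le(C^2+1)|\xi|\le r$. Replacing $(x,f(x))$ by a nearby point on the graph of $f'$ gives
\[
\rho(\xi';f',N')\le(1+\delta)\{\rho(\xi;f,N)+C\varepsilon+C|\xi-\xi'|\}.
\]
The reverse bound follows in the same way, with $2C$ and $2\delta$ in place of $C$ and $\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:valid}}\label{app:valid}

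We prove a slightly stronger statement: for every deterministic $t_n\downarrow0$,
\begin{equation}\label{eq:strong}
\liminf_{n\to\infty}\ \inf_{\cM}\ \Pr\left([\theta-t_n/\sqrt n,\ \theta+t_n/\sqrt n]\subset I_\alpha\right)\ge1-\alpha .
\end{equation}

\emph{The norm.} Let $N$ be the deterministic norm defined by Equation~\eqref{eq:norm} from $\Sigma$ and $\bar\lambda_j^\pm$. By its definition and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:normbound}
|x|/C\le N(x,g)\le|\Sigma^{-1/2}(x,g)|\le C|(x,g)|.
\end{equation}
Let $\hat\lambda$ and $\bar\lambda$ be corresponding slope vectors. Since $\sigma(\lambda)^2\ge c_0(1+|\lambda|^2)$, Lemma~\ref{lem:approx}(c) gives $\hat\sigma(\hat\lambda)/\sigma(\bar\lambda)=1+O_p(\delta_n)$. It also gives $|(\hat\lambda-\bar\lambda)^\top x|/\sigma(\bar\lambda)\le O_p(\delta_n)N(x,g)$. Hence $|\hat N-N|\le O_p(\delta_n)N$, even if the slopes diverge.

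\emph{The critical value.} With probability tending to one, $B_n\in[-R_n,R_n]^d$. By Equation~\eqref{eq:oracle}, the graph of $\hat h_{B_n}$ is the graph of $H$ translated by $-\xi_n$. By Lemma~\ref{lem:approx}(b), we may apply Lemma~\ref{lem:stable} with $f=h$, $f'=\hat h_{B_n}$, and $r=R_n$. Also, $\hat\Sigma^{1/2}-\Sigma^{1/2}=O_p(\delta_n)$. Thus, with probability tending to one,
\[
\sup_{|\zeta|\le R_n^{1/2}}\left|\rho(\hat\Sigma^{1/2}\zeta;\hat h_{B_n},\hat N)-\rho(\Sigma^{1/2}\zeta;h,N)\right|\le\eta_n/2 .
\]
Let $\iota_n=\Pr(\chi^2_{d+1}>R_n)\to0$. Let $q_n$ be the $1-\alpha-\iota_n$ quantile of $\rho(\xi;h,N)$ for $\xi\sim\cN(0,\Sigma)$, which is a deterministic number. The display implies $\hat q(B_n)+\eta_n/2\ge q_n$, and therefore $\hat c\ge q_n+\eta_n/2$.

\emph{Coverage.} Let $e$ be the last coordinate vector of $\R^{d+1}$. By Equations~\eqref{eq:oracle} and~\eqref{eq:family}, $\theta+t/\sqrt n\in I_\alpha$ if and only if $\rho(\xi_n-te;\hat h_{B_n},\hat N)\le\hat c$. Take $\xi=(B,G)$ from Lemma~\ref{lem:approx}(a). By Lemma~\ref{lem:stable}, with probability tending to one,
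\[
\rho(\xi_n-te;\hat h_{B_n},\hat N)\le\rho(\xi-te;h,N)+\eta_n/2\qquad\text{for all }|t|\le1 .
\]
It therefore suffices that $[-t_n,t_n]$ be contained in
\begin{equation}\label{eq:section}
\{t:\rho(\xi-te;h,N)\le q_n\}=G+\{h(x-B)-g:\ N(x,g)\le q_n\}.
\end{equation}
This set contains zero with probability at least $1-\alpha-\iota_n$. It is the sum of $G$ and an interval that depends only on $B$. Given $B$, the variable $G$ is normal with variance at least $c_0$. So the set contains $[-t_n,t_n]$ with probability at least $1-\alpha-\iota_n-Ct_n$. This proves Equation~\eqref{eq:strong}.

\emph{Length.} We have $\rho(\xi^*;\hat h_v,\hat N)\le\hat N(\xi^*)\le|\hat\Sigma^{-1/2}\xi^*|$, so $\hat c$ is bounded. If $\tau_s$ is bounded near the thresholds, the slopes $\bar\lambda_j^\pm$ and hence the unit ball of $N$ are bounded. Moreover, $h$ is Lipschitz on compact sets, uniformly in $n$. By Lemma~\ref{lem:approx}(b), the set $\sqrt n(I_\alpha-\theta)=\{H(x)-g:\hat N(x,g)\le\hat c\}$ is bounded in probability. \qed

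\section{Proof of Proposition~\ref{prop:fail}}\label{app:fail}

Let $p=1/K$ and $s(x)=x$, with $X_i$ uniform on $[0,1]$. Take a smooth function $\varphi:\R\to[0,1]$ that is supported on $[-1,1]$ and has $\varphi(0)=1$. For a constant $\kappa>0$, put
\[
M(u)=\kappa n^{-1/2}\varphi\{n^{2/3}(u-p)\},\qquad Y_i(t)=tM'(X_i)+\epsilon_i(t),
\]
with independent standard normal errors. Then $\E|M'(X_i)|^3=O(n^{-1/6})$, so the pair belongs to $\cM$ for large $n$. Its GATES is $\tau_1=K\kappa/\sqrt n$.

Split $\hat\tau_1$ into the contributions of the errors and of $M'$. The first has $L_2$ norm at most $C/\sqrt n$, where $C$ does not depend on $\kappa$. By the first inequality in Equation~\eqref{eq:maximal}, the second differs from $KM(U_{(np)})$ by $o(n^{-1/2})$ in $L_2$. Furthermore,
\[
0\le\sqrt nM(U_{(np)})\le\kappa\one\{|U_{(np)}-p|\le n^{-2/3}\},
\]
which tends to zero in $L_2$ because $\sqrt n(U_{(np)}-p)$ has a normal limit. Hence $n\V(\hat\tau_1)\le n\E\hat\tau_1^2\le C_1^2$ for large $n$, with $C_1$ independent of $\kappa$. If $K\kappa>zC_1$, Markov's inequality bounds the coverage by $C_1^2/(K\kappa-zC_1)^2$. Since $\kappa$ is arbitrary, the result follows. \qed

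\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Let $\lambda_j(t)$ equal $\lambda_j^-$ for $t\le0$ and $\lambda_j^+$ for $t>0$. Define
\[
h^*(x)=\sum_{j=1}^dw_j\lambda_j(x_j)x_j,\qquad h_v^*(x)=h^*(v+x)-h^*(v).
\]
Let $N^*$ be the norm defined from $\Sigma$ and $\Lambda$. For $\xi\sim\cN(0,\Sigma)$, let $q(v)$ be the $1-\alpha$ quantile of $\rho_v=\rho(\xi;h_v^*,N^*)$. Put $c^*=\sup_vq(v)$, which is finite by Equation~\eqref{eq:normbound}.

Call a sequence of pairs with bounded third moments \emph{regular with shift $a$} if its covariance matrices converge to $\Sigma$ and, for all $j$ and $\epsilon>0$,
\begin{equation}\label{eq:regular}
\sqrt n\int_{|u-p_j|\le b_n}\bigl(|\tau_s(u)-\lambda_j(u-p_j+a_j/\sqrt n)|-\epsilon\bigr)_+du\longrightarrow0 .
\end{equation}
The sequence $(\cP_{n,a},s)$ is regular with shift $a$. Indeed, the integrand eventually vanishes by Assumption~\ref{asm:limits}. The covariances converge because the weights tend to one and the group labels change with vanishing probability.

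\begin{lemma}\label{lem:limit}
Along a regular sequence with shift $a$, we have $\hat c\to c^*$ in probability. Up to $o_p(1)$, the endpoints of $\sqrt n(I_\alpha-\theta)$ are those of
\begin{equation}\label{eq:limitset}
G_n+\{h_a^*(x-B_n)-g:\ N^*(x,g)\le c^*\}.
\end{equation}
The coverage converges to $\Pr(\rho_a\le c^*)$.
\end{lemma}

\begin{proof}
Equation~\eqref{eq:regular} and $\sqrt nb_n\to\infty$ give $\bar\lambda_j^\pm\to\lambda_j^\pm$. Hence $|\hat N-N^*|\le o_p(1)N^*$. For each fixed $r$, integrating $\tau_s$ and using Equation~\eqref{eq:regular} gives
\[
h(y')-h(y)=h^*(y'+a)-h^*(y+a)+o(1),
\]
uniformly over $y\in[-3R_n,3R_n]^d$ and $|y'-y|\le r$. Apply Lemma~\ref{lem:approx}(b) at the points $v$ and $v+x$. Because $h^*$ is Lipschitz, we obtain
\begin{equation}\label{eq:uniform}
\sup_{v\in[-R_n,R_n]^d}\ \sup_{|x|\le r}\left|\hat h_v(x)-h^*_{v-B_n+a}(x)\right|=o_p(1).
\end{equation}
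By Lemma~\ref{lem:stable}, $\rho(\hat\Sigma^{1/2}\zeta;\hat h_v,\hat N)$ and $\rho(\Sigma^{1/2}\zeta;h^*_{v-B_n+a},N^*)$ then differ by $o_p(1)$, uniformly over these $v$ and bounded $\zeta$.

The latter function is 1-Lipschitz in $\zeta$ by Equation~\eqref{eq:normbound}. By the Gaussian isoperimetric inequality (Borell, 1975), the quantiles at levels $u<u'$ of a 1-Lipschitz function of a standard normal vector differ by at most $\Phi^{-1}(u')-\Phi^{-1}(u)$. Large values of $\zeta$ therefore have a uniformly small effect on the quantiles, and $\hat q(v)=q(v-B_n+a)+o_p(1)$ uniformly in $v$. Since $B_n=O_p(1)$ and $R_n\to\infty$, we conclude that $\hat c\to c^*$.

Taking $v=B_n$ in Equation~\eqref{eq:uniform} and using Equation~\eqref{eq:oracle} gives
\begin{equation}\label{eq:H}
H(x)=G_n+h_a^*(x-B_n)+o_p(1)
\end{equation}
uniformly on compact sets. This proves Equation~\eqref{eq:limitset}. Each limiting endpoint is $G$ plus a continuous function of $B$, and so has a continuous distribution. The claim about coverage now follows from the identity in Equation~\eqref{eq:section}.
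\end{proof}

The next lemma explains the choice of norm.

\begin{lemma}\label{lem:wedge}
If there is at most one jump, then $\Pr(\rho_v\le c)\ge2\Phi(c)-1$ for all $v$ and all $c\ge0$, with equality at $v=0$.
\end{lemma}

\begin{proof}
Write $\Lambda=\{\lambda,\lambda'\}$, where the two vectors may coincide. Then $h^*(x)$ is the maximum or the minimum of $\lambda^\top x$ and $\lambda'^\top x$. Changing the sign of $\theta$ exchanges the two cases, so consider the maximum. Define
\[
\ell(x,g)=\frac{g-\lambda^\top x}{\sigma(\lambda)},\qquad \ell'(x,g)=\frac{g-\lambda'^\top x}{\sigma(\lambda')},\qquad\psi=\min(\ell,\ell').
\]
The graph of $h^*$ is the set $\{\psi=0\}$.

We claim that the $N^*$-distance from any point $\zeta$ to this graph is $|\psi(\zeta)|$. The distance is at least $|\psi(\zeta)|$ because $\psi$ is 1-Lipschitz with respect to $N^*$. For the other direction, let $\Omega$ be the covariance of $B$. The triangle inequality for standard deviations gives
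\[
|\sigma(\lambda')-\sigma(\lambda)|\le\{(\lambda-\lambda')^\top\Omega(\lambda-\lambda')\}^{1/2}.
\]
Hence there is $x^\circ$ with $x^{\circ\top}\Omega^{-1}x^\circ\le1$ and $(\lambda-\lambda')^\top x^\circ=\sigma(\lambda')-\sigma(\lambda)$. The point $\zeta^\circ=(x^\circ,\sigma(\lambda)+\lambda^\top x^\circ)$ satisfies $\ell(\zeta^\circ)=\ell'(\zeta^\circ)=N^*(\zeta^\circ)=1$. Thus $\zeta-\psi(\zeta)\zeta^\circ$ lies on the graph, which proves the claim. Consequently, for every $\xi$,
\begin{equation}\label{eq:wedge}
\rho(\xi;h_v^*,N^*)=\left|\psi\bigl((v,h^*(v))-\xi\bigr)\right|.
\end{equation}

For $\xi\sim\cN(0,\Sigma)$, the variables $Z=-\ell(\xi)$ and $Z'=-\ell'(\xi)$ are jointly normal with mean zero and variance one. So $S=(Z+Z')/2$ and $\Delta=(Z-Z')/2$ are independent. At the point $(v,h^*(v))$, the values of $\ell$ and $\ell'$ are nonnegative and one of them is zero. Let $\gamma$ be the value of $(\ell-\ell')/2$ at that point. Then
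\[
\rho_v=\bigl|\,S+|\gamma|-|\Delta+\gamma|\,\bigr| .
\]
We have $\bigl||\gamma|-|\Delta+\gamma|\bigr|\le|\Delta|$, with equality when $\gamma=0$, as is the case at $v=0$. The function $t\mapsto\Pr(|S+t|\le c)$ is even and nonincreasing in $|t|$ (Anderson, 1955). Conditioning on $\Delta$ therefore gives
\[
\Pr(\rho_v\le c)\ge\Pr(|S+\Delta|\le c)=\Pr(|Z|\le c),
\]
with equality at $v=0$.
\end{proof}

We now prove part~(b). Lemma~\ref{lem:wedge} gives $c^*=q(0)=z$. Lemma~\ref{lem:limit} with $a=0$ then gives $\hat c\to z$ and limiting coverage $1-\alpha$. In the case of the maximum, Equation~\eqref{eq:wedge} shows that the limiting interval is
\[
\{t:|\psi(te-\xi)|\le z\}=\left\{t:-z\le\min_{\lambda\in\Lambda}\frac{t-W_\lambda}{\sigma(\lambda)}\le z\right\},
\]
which is the interval in Equation~\eqref{eq:limit}. The other case follows by a change of sign. With $W=W_\lambda-W_{\lambda'}$ and $\omega=z\{\sigma(\lambda)-\sigma(\lambda')\}$, the length equals
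\[
z\{\sigma(\lambda)+\sigma(\lambda')\}+\tfrac12\bigl(|W+\omega|-|W-\omega|\bigr).
\]
The last term is at most $|\omega|$ in absolute value, and it has mean zero because $W$ is symmetric.

For part~(a), Equation~\eqref{eq:H} at $x=0$ gives $\sqrt n(\hat\theta-\theta)=G_n-\lambda^\top B_n+o_p(1)$. The set in Equation~\eqref{eq:limitset} has endpoints $G_n-\lambda^\top B_n\pm z\sigma(\lambda)$.

For part~(c), note that $\rho_v\le c$ if and only if $-G$ lies in the interval $\{h_v^*(x-B)-g:N^*(x,g)\le c\}$. Its endpoints are Lipschitz in $c$, uniformly in $v$ and $B$. Because $G$ has a bounded density given $B$, the distribution functions of $\rho_v$ are uniformly Lipschitz. Therefore
\[
1-\alpha\le\Pr(\rho_a\le c^*)\le1-\alpha+C\{c^*-q(a)\}.
\]
Take the infimum over $a$ and apply Lemma~\ref{lem:limit}. \qed

\section{Proof of Proposition~\ref{prop:impossible}}\label{app:impossible}

Let $p=1/K$ and $\varphi(u)=\exp(-1/u)\one\{u>0\}$, and put $\Psi(a)=K\int_0^a\varphi(u)\,du$. For $(a,b)\in\R^2$, define a population as follows. The density of $X_i$ is $1-a/(p\sqrt n)$ on $[0,p]$ and $1+a/\{(1-p)\sqrt n\}$ on $(p,1]$. The CATE is
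\[
\tau(x)=\varphi\{\sqrt n(x-p)\}+b/\sqrt n .
\]
For large $n$, these populations belong to $\cM_0$. Direct integration gives $\sqrt n\tau_1=b+\Psi_n(a)$, where $\Psi_n(a)\to\Psi(a)$ and $\Psi_n(0)=0$.

The log likelihood ratio against $(0,0)$ is the sum of a binomial term and a normal term. Uniformly on compact sets, it equals
\[
a\Delta_{n1}+b\Delta_{n2}-Q(a,b)+o_p(1),\qquad Q(a,b)=\frac{a^2}{2p(1-p)}+\frac{\pi b^2}{2}.
\]
Here $\Delta_{n1}$ and $\Delta_{n2}$ converge to independent centered normal variables with variances $1/\{p(1-p)\}$ and $\pi$.

Suppose an interval $I_n$ has both stated properties. Pass to a subsequence along which $(\one\{0\in I_n\},\Delta_{n1},\Delta_{n2})$ converges in distribution under $(0,0)$, say to $(\chi,\Delta_1,\Delta_2)$. By Le Cam's third lemma (van der Vaart, 1998, Theorem~6.6), under $(a,b_n')$ with $b_n'\to b$,
\[
\Pr(0\in I_n)\longrightarrow f(a,b)=\E\bigl[\chi\exp\{a\Delta_1+b\Delta_2-Q(a,b)\}\bigr].
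\]
The function $f$ is entire. The choice $b_n'=-\Psi_n(a)$ makes $\tau_1=0$, so $f(a,-\Psi(a))=1-\alpha$ for all $a$.

Expand $f(a,b)-(1-\alpha)=\sum_{r\ge0}f_r(a)b^r$. Suppose that some $f_r$ is not identically zero, and take the smallest such $r$. Substitute $b=-\Psi(a)$ for $a>0$ and divide by $b^r$. This gives $f_r(a)=O(\Psi(a))$ as $a\downarrow0$. But $\Psi$ vanishes faster than every power of $a$, and $f_r$ is analytic, so $f_r$ is identically zero. This contradiction shows that $f\equiv1-\alpha$.

Under $(0,b)$, the interval therefore contains each of $0$ and $b/\sqrt n$ with probability tending to $1-\alpha$ along the subsequence. Its length is at least $|b|/\sqrt n$ with probability at least $1-2\alpha-o(1)$. Since $b$ is arbitrary, the length is not uniformly $O_p(n^{-1/2})$. \qed

\section{Proof of Theorem~\ref{thm:cv}}\label{app:cv}

The units used in Step~2 are independent of $\hat s_0$. Apply Equation~\eqref{eq:strong} conditionally on $\hat s_0$. For any $t_n\downarrow0$, the interval $I_{\alpha-\beta}$ contains all points within $t_n/\sqrt n$ of $\theta(\hat s_0)$ with probability at least $1-\alpha+\beta-o(1)$.

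Next, fix $\ell$ and condition on $(\hat s_0,\hat s_\ell)$, which is independent of the $m'$ evaluation units in fold $\ell$. Let $(B_\ell,G_\ell)$ and $(B_\ell',G_\ell')$ be the vectors $\xi_{m'}$ computed from these units for $\hat s_\ell$ and $\hat s_0$. Put $\zeta_\ell=(B_\ell,B_\ell',G_\ell-G_\ell')$, and let $\Sigma_\ell$ be its covariance. By Equation~\eqref{eq:oracle}, $J_\ell$ contains $\theta(\hat s_\ell)-\theta(\hat s_0)$ whenever $\zeta_\ell$ lies in the ellipsoid of Step~3.

The proofs of Lemma~\ref{lem:approx}(a) and (c) use only independence and third moments, and they apply unchanged to $\zeta_\ell$. Thus $\zeta_\ell=\Sigma_\ell^{1/2}Z+O_p(n^{-1/6})$ for a standard normal vector $Z$ in $\R^{2d+1}$. Also, $\hat\Sigma_\ell+\eta_n\mathrm{Id}\succeq\Sigma_\ell+(\eta_n/2)\mathrm{Id}$ with probability tending to one. It follows that
\[
\left|(\hat\Sigma_\ell+\eta_n\mathrm{Id})^{-1/2}\zeta_\ell\right|\le|Z|+O_p(n^{-1/6}\eta_n^{-1/2})=|Z|+o_p(1),
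\]
uniformly over the two rules. So $J_\ell$ fails to cover with probability at most $\beta/L+o(1)$.

By the union bound, $I^{\rm CF}$ contains all points within $t_n/\sqrt n$ of $\bar\theta$ with probability at least $1-\alpha-o(1)$. Under Assumption~\ref{asm:stable}, choose $t_n$ so that $\Pr\{\sqrt n|\bar\theta-\theta(F,n-m)|>t_n\}\to0$. This proves both coverage claims.

If the CATE given $X_i$ is bounded, then $\tau_s$ has the same bound for every rule $s$. The ellipsoids are bounded in probability, so Lemma~\ref{lem:approx}(b) shows that each $J_\ell$ has length $O_p(n^{-1/2})$. Theorem~\ref{thm:valid} gives the same order for $I_{\alpha-\beta}$. \qed

\section{Proof of Theorem~\ref{thm:cveff}}\label{app:cveff}

By passing to subsequences, we may suppose that the convergence in Assumption~\ref{asm:conv} is almost sure. We treat each term of the decomposition
\[
I^{\rm CF}-\bar\theta=\{I_{\alpha-\beta}-\theta(\hat s_0)\}+\frac1L\sum_{\ell=1}^L\bigl[J_\ell-\{\theta(\hat s_\ell)-\theta(\hat s_0)\}\bigr]
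\]
conditionally on the rules that it involves.

Convergence of the labels and the third moment bound imply that the covariance matrix for $\hat s_0$ converges to that for $s_\infty$. Hence $(\cP,\hat s_0)$ is regular with shift zero. Since $n_0/n\to0$, the argument of Appendix~\ref{app:exact} shows that $\sqrt n$ times the first term has the asserted limit.

For each remaining term, convergence of the labels implies that the variances of $B_\ell-B_\ell'$ and $G_\ell-G_\ell'$ tend to zero. Uniformly over the ellipsoid of Step~3, we therefore have $|x|=O_p(1)$ and $|x-x'|+|g|=o_p(1)$. Equation~\eqref{eq:H} uses Equation~\eqref{eq:regular} only within $O(R_n/\sqrt n)$ of the thresholds, so it holds on fold $\ell$ for both rules. Every element of $\sqrt{m'}\,[J_\ell-\{\theta(\hat s_\ell)-\theta(\hat s_0)\}]$ thus has the form
\[
G_\ell-G_\ell'+h^*(x-B_\ell)-h^*(x'-B_\ell')-g+o_p(1).
\]
Because $h^*$ is Lipschitz, this is uniformly $o_p(1)$. Slutsky's lemma gives the limit of $\sqrt n(I^{\rm CF}-\bar\theta)$. The limiting endpoints have continuous distributions, so the coverage converges. Under Assumption~\ref{asm:stable}, replacing $\bar\theta$ by $\theta(F,n-m)$ changes the scaled endpoints by $o_p(1)$. \qed

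\end{document}
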